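# The resolution exponent of Poisson/gamma random fields

Claude

*Autonomous unpublished manuscript*

## Summary

A homogeneous gamma random field in two dimensions, with shape density $\alpha$, is smoothed by a Gaussian kernel of range $\rho$ and observed through a Poisson process with exposure $n$. We determine how accurately the field can be recovered as $n\to\infty$, for data generated by this model. On a torus, on the whole plane, and in any window containing a centred disc of radius $(\log n)^{2/3}$, the posterior distribution contracts on bounded sets at the rate $n^{-\gamma+o(1)}$, where

$$\gamma=\frac{1}{2+6\pi\alpha\rho^2}.$$

No estimator achieves a larger exponent. If the planar field is seen only through a fixed bounded window, no polynomial rate is possible. On the torus the exponent is unchanged when the parameters are unknown. There it is also the exact exponent for estimating $\rho$ under an absolutely continuous prior, and it determines where the series for the gamma field may be truncated.

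*Some key words:* Cox process; Deconvolution; Gamma process; Hermite interpolation; Posterior contraction; Super-resolution.

## 1. Introduction

A clustered point pattern is often studied for what it says about unobserved sources. Wolpert & Ickstadt (1998) modelled the sources as a gamma random field $\Gamma$, and the points as a Poisson process whose intensity is a kernel mixture of $\Gamma$. They asked over what distance the points interact. They also suggested that $\Gamma$ could be the object of inference, representing for instance nutrients that have since diffused. In this paper we find how much the counts can reveal about both.

Undoing diffusion is severely ill-posed, and worst-case rates are logarithmic (Carroll & Hall, 1988). For Dirichlet process mixtures of normals, Nguyen (2013) proved contraction of the mixing measure at rate $(\log n)^{-1/2}$. On an interval the minimax rate in the first Wasserstein distance is $\log\log n/\log n$ (Wu & Yang, 2020; Ohn & Lin, 2023). With an unknown kernel scale, Bariletto et al. (2026) obtain a logarithmic rate for the scale and a doubly logarithmic one for the measure. Near-polynomial rates for local features appear in arXiv:2612.13478; see also Ascolani (2026). Worst-case bounds do not say what happens when the sources really are a gamma field.

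The literature on super-resolution treats finitely many sources, using their separation (Candès & Fernandez-Granda, 2014) or their positivity (Eftekhari, Bendory & Tang, 2018). The jumps of a gamma field are dense, and an exact exponent requires stable recovery up to the point where the unknowns are as numerous as the usable Fourier coefficients.

We show that in two dimensions the rate is polynomial, with an exponent that depends only on the shape mass $\pi\alpha\rho^2$ of an interaction disc. We know of no earlier determination of this exponent. The transition is abrupt: the data resolve the field to mass scale $n^{-\gamma+\varepsilon}$, and the jumps below $n^{-\gamma-\varepsilon}$ in a bounded set are asymptotically independent of the data.

Section 2 gives the interpolation theorem on which both bounds rest. The models are described in § 3 and the statistical results are stated in § 4. Section 5 contains a numerical illustration and § 6 a discussion. Proofs are in the Appendix.

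## 2. Interpolation at random points

Let $\mathcal P_D$ be the space of real trigonometric polynomials on $\mathbb R^2/2\pi\mathbb Z^2$ with frequencies $|\xi|\le D$. Its dimension is $m\sim\pi D^2$, and $\|f\|$ denotes the $L^2$ norm for the uniform distribution. The *jet* of $f$ at $x$ is $(f(x),\nabla f(x))\in\mathbb R^3$, and $f$ is *flat* at $x$ if this jet is zero.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, put $\lambda=D^{3/4}$, and let $X$ consist of $K\ge1$ independent uniform points. The following hold with probability tending to one as $D\to\infty$, uniformly in $K$.*

(i) *If $3K\le(1-\varepsilon)m$, the points are $D^{-3}$-separated, and any jets of length at most one prescribed on $X$ are attained by some $f\in\mathcal P_D$ with $\|f\|\le e^{\lambda}$.*

(ii) *If $3K\le(1-\varepsilon)m$, then for every $z$ with $\operatorname{dist}(z,X)\ge\exp(-D^3)$ some $f\in\mathcal P_D$ is flat on $X$ and satisfies $f(z)=\operatorname{dist}(z,X)^2$ and $\|f\|\le e^{3\lambda}$.*

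(iii) *If $3K\ge(1+\varepsilon)m$, then $\|f\|^2\le e^{2\lambda}\sum_{x\in X}\{f(x)^2+|\nabla f(x)|^2\}$ for all $f\in\mathcal P_D$.*

Without the norm bounds, these statements are of a kind familiar in algebraic geometry (Alexander & Hirschowitz, 1995; Chiantini & Ciliberto, 2002). The bounds are what we need. The fact that $\lambda$ is a power of $D$ smaller than one allows us to pass from a torus to the plane.

## 3. Models

### 3·1. The Poisson/gamma model

Let $\mathcal S$ be $\mathbb R^2$ or the torus $T_b=\mathbb R^2/b\mathbb Z^2$, and let $\theta=(\alpha,\beta,\rho)\in(0,\infty)^3$. The gamma field is $\Gamma=\sum v_i\delta_{\sigma_i}$, where the pairs $(v_i,\sigma_i)$ form a Poisson process with mean $\alpha v^{-1}e^{-\beta v}\,dv\,d\sigma$. We write $\Gamma[\psi]=\int\psi\,d\Gamma$ and put

$$\Lambda(x)=\int(\pi\rho^2)^{-1}e^{-|x-\sigma|^2/\rho^2}\,\Gamma(d\sigma),$$

with the kernel periodised on the torus. Thus $\Lambda=e^{t\Delta}\Gamma$ solves the heat equation at time $t=\rho^2/4$. Given $\Gamma$, the data $N$ form a Poisson process on $\mathcal X$ with intensity $n\Lambda$. There are three designs.

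(P) $\mathcal S=\mathbb R^2$, and $\mathcal X=\mathcal X_n$ is any Borel set containing the disc of radius $(\log n)^{2/3}$ about the origin. This includes $\mathcal X=\mathbb R^2$.

(T) $\mathcal S=\mathcal X=T_b$, with $b$ fixed.

(W) $\mathcal S=\mathbb R^2$, and $\mathcal X$ is a fixed bounded Borel set.

Let $B$ be any fixed open disc in (P) and (W), and let $B=T_b$ in (T). The loss is the bounded Lipschitz distance

$$d(\Gamma,\Gamma')=\sup\{|\Gamma[\psi]-\Gamma'[\psi]|:\ |\psi|\le1,\ \operatorname{Lip}\psi\le1,\ \psi=0\text{ off }B\}.$$

All probabilities refer to the joint distribution of the field and the data.

### 3·2. A count of parameters

The following count motivates the results. Write $L=\log n$. Frequency $\xi$ of $\Gamma$ is observed with an error of about $n^{-1/2}e^{t|\xi|^2}$. For $0<g<\frac12$, this is below $n^{-g}$ when $|\xi|\le\Omega(g)$, where

$$\Omega(g)^2=(\tfrac12-g)L/t.$$

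These frequencies supply $\Omega(g)^2/(4\pi)$ real numbers per unit area. There are about $\alpha gL$ jumps above $n^{-g}$ per unit area, each with a mass and two coordinates. The two counts balance at

$$\gamma=\gamma(\theta)=(2+6\pi\alpha\rho^2)^{-1},$$

since

$$12\pi\alpha gL<\Omega(g)^2\iff g<\gamma. \tag{3·1}$$

## 4. The resolution exponent

### 4·1. The latent field

For $g>0$, let $\Gamma^{<}$ consist of the jumps in $B$ of mass below $n^{-g}$, and put $\Gamma^{>}=\Gamma-\Gamma^{<}$.

**Theorem 2.** *Fix $\theta$, take design (P) or (T), and let $n\to\infty$.*

(i) *If $0<g<\gamma$, the posterior probability of $\{\Gamma':d(\Gamma',\Gamma)>n^{-g}\}$ tends to zero in mean.*

(ii) *If $g>\gamma$, the total variation distance between the law of $(\Gamma^<,N)$ and the product of its marginals tends to zero. Every sequence of estimators satisfies $\operatorname{pr}\{d(\hat\Gamma,\Gamma)\le n^{-g}\}\to0$.*

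*Remark* 1. If $\mathcal X=\mathbb R^2$, then $N$ is ergodic, and its intensity and pair correlation determine $\theta$. In that case Theorem 2 also describes the hierarchical posterior, under any prior for $\theta$.

Some growth of the window in (P) is necessary, even if $B$ lies well inside it.

**Theorem 3.** *Fix $\theta$ and take design (W). Both conclusions of Theorem 2(ii) hold for every $g>0$.*

### 4·2. The interaction distance

**Theorem 4.** *Take design (T), draw $\theta$ from any prior on $(0,\infty)^3$, and let $\varepsilon>0$.*

(i) *The posterior probability of*

$$\{(\theta',\Gamma'):\ d(\Gamma',\Gamma)+|\rho'-\rho|>n^{-\gamma(\theta)+\varepsilon}\}$$

*tends to zero in mean.*

(ii) *Every sequence of estimators satisfies $\operatorname{pr}\{d(\hat\Gamma,\Gamma)\le n^{-\gamma(\theta)-\varepsilon}\}\to0$. If the prior law of $\rho$ given $(\alpha,\beta)$ is absolutely continuous, then also $\operatorname{pr}\{|\hat\rho-\rho|\le n^{-\gamma(\theta)-\varepsilon}\}\to0$.*

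### 4·3. Truncation

With uniformly sampled locations, the Inverse Lévy Measure algorithm of Wolpert & Ickstadt (1998) replaces $\Gamma$ by the sum $\Gamma_M$ of its $M$ largest jumps.

**Theorem 5.** *Fix $\theta$, take design (T), and let $M=\lfloor c\log n\rfloor$ with $c>0$. The total variation distance between the laws of the data generated from $\Gamma$ and from $\Gamma_M$ tends to zero if $c>\gamma\alpha b^2$, and to one if $c<\gamma\alpha b^2$.*

Bounds based on the omitted mass, such as that of Ishwaran & James (2001), call for $c>\alpha b^2$. The true threshold is less than half of this, and it is below $b^2/(6\pi\rho^2)$ however large $\alpha$ is.

## 5. Example

For their hickory data, Wolpert & Ickstadt (1998) report posterior means of 76·2 trees per hectare for the density, 178·5% for the overdispersion and 4·6 m for $\rho$. These correspond to $\alpha\approx0{\cdot}0043\ \mathrm m^{-2}$, so a stationary field with the same parameters has $\gamma\approx0{\cdot}27$. On a torus of side 140 m the truncation threshold is about $23\log n$, against $84\log n$ from the omitted mass. These figures illustrate the constants and are not error bounds for a sample of 85 trees.

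## 6. Discussion

Designs (T) and (W) have almost the same means and covariances away from the boundary when $\rho$ is small. Nevertheless the latent field can be recovered at a polynomial rate in the first and cannot in the second. In (W), slight changes to the sources in a large region around the window can imitate the fine detail within it. An edge correction therefore affects how much the model allows one to learn.

The results concern fields drawn from the model and are not uniform over all measures. They identify the exponent but not the subpolynomial factors, and they do not address the speed of posterior simulation. A bounded, nonperiodic source region, as fitted to the hickory data, is not covered.

## Appendix

### *Proofs*

Constants $C$ and $c$ may change from line to line. 'With high probability' means with probability tending to one. Until the end of the proof of Theorem 1, $D$ is large and $\ell=D^{-3/10}$.

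**Lemma A1.** *Let $F\in\mathcal P_{6D}$ satisfy $|F|\le1$ and $\log|F(y)|\ge-D^{0.71}$. Then $|F|\ge e^{-\lambda/2}$ on all but a fraction $D^{-10}$ of the disc of radius $\ell$ about $y$.*

*Proof.* We use Cartan's estimate (Levin, 1996, Lecture 11). If $G$ is analytic and $|G|\le e^A|G(0)|$ on $|\zeta|\le2e\ell$, and $0<\eta<\frac12$, then $|G|\ge\eta^{CA}|G(0)|$ on $|\zeta|\le\ell$ outside discs whose radii sum to at most $\eta\ell$.

For a unit vector $u$, put $G(\zeta)=F(y+\zeta u)$. Since $|G(\zeta)|\le CD^2e^{6D|\zeta|}$, we may take $A=2D^{0.71}$. Take $\eta=D^{-11}$ and integrate over directions $u$. □

The use of this lemma below, to turn an integral bound on $\log|F|$ into an almost pointwise one, is in the spirit of Bourgain, Goldstein & Schlag (2001).

*Proof of Theorem* 1. Let $e_x\in\mathcal P_D$ represent evaluation at $x$, and put $j(x)=(e_x,\partial_1e_x,\partial_2e_x)$. Let $V(X)$ be the space of polynomials flat on $X$.

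For a subspace $V$, let $J_V(x)$ be the Gram determinant of the projections on $V$ of the three vectors $j(x)$. Then $J_V\in\mathcal P_{6D}$, $0\le J_V\le D^{11}$, and $J_V$ increases with $V$. Let $X_k$ denote the first $k$ points of an independent uniform sequence.

*Determinants.* Suppose $\dim V>2D+1$. Then the elements of its complexification have more than $2D+1$ distinct lexicographically leading frequencies, so three of these are not collinear. The determinant of the jets of the corresponding three polynomials has a nonzero leading coefficient. Hence $J_V\not\equiv0$.

Put $K_1=\lfloor(m-2D-2)/3\rfloor$. It follows that the $3K_1$ vectors $j(x)$, $x\in X_{K_1}$, are almost surely independent. Each further point almost surely raises the rank until it is full. So the vectors from $K_2=K_1+\lceil2D\rceil+5$ points span $\mathcal P_D$.

In the basis $e^{i\xi\cdot x}$, every minor of the matrix of these vectors is, up to a factor of modulus one, a Laurent polynomial with integer coefficients in the exponentials of the coordinates. A nonzero polynomial $P$ of this kind has $E\log|P|\ge0$. This is the standard bound for Mahler's measure, obtained by applying Jensen's formula to each variable in turn.

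Let $G$ be the Gram determinant of the first $3K_1$ vectors. Let $A_k$ be the operator with quadratic form $\sum_{X_k}(f^2+|\nabla f|^2)$. The Cauchy–Binet formula gives

$$E\log G\ge0,\qquad E\log\det A_{K_2}\ge0. \tag{A·1}$$

*Part* (i). Let $H(V)\ge0$ be the average of $\log(D^{11}/J_V)$ over the torus. Since $G=\prod_{k<K_1}J_{V(X_k)}(x_{k+1})$, we have from (A·1)

$$\sum_{k<K_1}EH\{V(X_k)\}\le11K_1\log D.$$

The terms increase with $k$, and $K_1-K\ge cm$. Hence $EH\{V(X)\}\le C\log D$, and $H\{V(X)\}\le D^{1/10}$ with high probability. The same bound then holds for every $V_i=V(X\setminus\{x_i\})$, because $V_i\supset V(X)$.

Suppose $H(V_i)\le D^{1/10}$. Divide the torus into equal squares of diameter between $\ell/2$ and $\ell$. Each contains a point where $\log(D^{11}/J_{V_i})\le CD^{7/10}$. By Lemma A1, $J_{V_i}\ge e^{-\lambda}$ outside a set of measure $CD^{-10}$.

As $x_i$ is independent of $V_i$, a union bound shows that with high probability $J_{V_i}(x_i)\ge e^{-\lambda}$ for all $i$. Any jet of length at most one at $x_i$ is then attained in $V_i$ with norm at most $D^Ce^{\lambda/2}$. Summing over $i$ gives the interpolant. Separation fails with probability at most $CK^2D^{-6}$.

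*Part* (ii). Realise $X$ as a uniformly chosen subset of a set $X^+$ of $\lfloor(1-\varepsilon/2)m/3\rfloor$ independent uniform points, and condition on an $X^+$ satisfying (i). By duality,

$$\Big\|\sum_{X^+}c_i\cdot j(x_i)\Big\|\ge e^{-\lambda}\max_i|c_i|\qquad(c_i\in\mathbb R^3). \tag{A·2}$$

Let $c_i(z)$ be the coefficients of the projection of $e_z$ on the span of these vectors. For integers $0\le k\le D^3+1$, put

$$\kappa_k=e^{-2k-\lambda},\qquad I_k(z)=\{x_i\in X^+:|c_i(z)|>\kappa_k\}.$$

Warren (1968) showed that $r$ real polynomials of degree at most $q$ in $p\le r$ variables have at most $(4eqr/p)^p$ strict sign patterns. Each $|c_i(z)|^2$ is a polynomial of degree at most $4D$ in the sines and cosines of the two coordinates of $z$. A slight increase of the threshold makes each of the finitely many patterns strict. There are therefore at most $D^C$ distinct sets $I_k(z)$.

A set with more than $D^{1/2}$ elements lies in $X$ with probability at most $(1-\varepsilon/4)^{\sqrt D}$. So, with high probability, every $I_k(z)$ contained in $X$ has at most $D^{1/2}$ elements.

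Given $z$, let $k\ge0$ be least with $e^{-k}\le\operatorname{dist}(z,X)$. Suppose that the projection of $e_z$ on $V(X)$ has norm at most $\kappa_ke^{-\lambda}$. Then $e_z$ is within that distance of a combination of the $j(x)$, $x\in X$. By (A·2), the coefficients of that combination are within $\kappa_k$ of the $c_i(z)$. Thus $I_k(z)\subset X$, and $|I_k(z)|\le D^{1/2}$. Put

$$q_x(y)=2-\cos(y_1-x_1)-\cos(y_2-x_2),\qquad q=\prod_{x\in I_k(z)}q_x. \tag{A·3}$$

The polynomial $q\in\mathcal P_D$ is flat on $I_k(z)$, so $q(z)=\langle q,e_z\rangle\le D^C4^{\sqrt D}\kappa_k$. Separation gives $q(z)\ge ce^{-2k}(cD^{-6})^{\sqrt D}$. These bounds are incompatible.

The projection therefore has norm greater than $e^{-2k-2\lambda}$. Since $\operatorname{dist}(z,X)\le5e^{-k}$, a multiple of it is the required $f$.

*Part* (iii). We may take $K=\lceil(1+\varepsilon)m/3\rceil$. For $k\ge K_2$, let $a_k$ be the least eigenvalue of $A_k$, with unit eigenvector $f_k$. Then

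$$\log\det A_{k+1}-\log\det A_k\ge\log\{1+f_k(x_{k+1})^2/a_k\}.$$

Apply Lemma A1 to $f_k/\sup|f_k|$ at a point of maximum modulus. It shows that $f_k^2\ge e^{-\lambda}$ on a set of measure at least $c\ell^2$. The expected increment is thus at least $c\lambda\ell^2\operatorname{pr}(a_k<e^{-2\lambda})$.

By (A·1), the expected increments sum to at most $Cm\log D$. As $a_k$ is nondecreasing and $K-K_2\ge cm$,

$$\operatorname{pr}(a_K<e^{-2\lambda})\le C\log D/(\lambda\ell^2)=CD^{-3/20}\log D\to0.\qquad\square$$

*Conventions for the remaining proofs.* Write $x\lesssim y$, or $x=\tilde O(y)$, if $|x|\le n^{o(1)}y$, where the factor is nonrandom and uniform over the indices and test functions concerned. Powers of $L$ are absorbed by this notation.

In design (T), put $\mathcal C=T_b$ and $\chi=1$. In design (P), put $b=L^{3/5}$, identify $\mathcal C=[-b/2,b/2)^2$ with $T_b$, and set

$$\chi(x)=\prod_{j=1}^2\left\{\frac{\sin(4x_j/b)}{4x_j/b}\right\}^{2\lceil10L\rceil}.$$

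The spectrum of $\chi$ lies within radius $\omega=12\lceil10L\rceil/b=o(L^{1/2})$. On $\mathcal C$ we have $0<\chi\le1$, and the first two derivatives of $\log\chi$ are $O(L)$. On $B$, $\chi\to1$ uniformly. Since $|\sin u/u|\le1/|u|\le\frac12$ for $|u|\ge2$,

$$\sum_{j\in\mathbb Z^2\setminus\{0\}}\|\chi\|_{C^1(\mathcal C+bj)}\lesssim n^{-10}. \tag{A·4}$$

Let $\mathcal P(\Omega)$ be the real trigonometric polynomials on $T_b$ with frequencies $\xi\in(2\pi/b)\mathbb Z^2$, $|\xi|\le\Omega$. We always take $\Omega$ to be a constant multiple of $L^{1/2}$. Derivatives of any fixed order of $f\in\mathcal P(\Omega)$ are then $\tilde O(\|f\|)$.

After rescaling, $D=b\Omega/(2\pi)$ lies between $cL^{1/2}$ and $CL^{11/10}$, so $e^\lambda=n^{o(1)}$. Consider a homogeneous Poisson process on $T_b$ of intensity $\{\kappa+o(1)\}L$. With high probability, and with constants $n^{o(1)}$, it has the following properties from Theorem 1 in $\mathcal P(\Omega)$:

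- properties (i) and (ii), the latter at all distances of at least $1/n$, if $12\pi\kappa L<\Omega^2$;
- property (iii), if $12\pi\kappa L>\Omega^2$.

Now fix $0<g<\gamma$, and put $\delta=n^{-g}$ and $\Omega=\Omega(g)$. By (3·1) we can choose $0<\eta\le g/16$ and $\Omega_1,\Omega_2$ with

$$\Omega_1^2>12\pi\alpha gL,\qquad\Omega_2^2>60\pi\alpha\eta L,\qquad\Omega_1+2\Omega_2\le\Omega. \tag{A·5}$$

A measure $\mu$ on $T_b$, together with a nonempty finite set $X=\{x_i\}$ carrying masses $w_i=\mu\{x_i\}\ge0$, is called *regular* if three conditions hold.

(R1) $\mu(T_b)\lesssim1$, $|X|\lesssim1$, $\mu(X^c)\lesssim\delta$, and the points of $X$ are at mutual distances $\gtrsim1$.

(R2) $X$ has properties (i) and (ii) in $\mathcal P(\Omega_1)$.

(R3) For every $r\ge\delta$, the points of $X$ with $w_i\in[rn^{-\eta},rn^\eta]\cup[n^{-\eta},\infty)$ have property (i) in $\mathcal P(\Omega_2)$.

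The restriction of $\chi\Gamma$ to $\mathcal C$, with $X$ the locations of the jumps $v_i\ge\delta$, is regular with high probability. The mass bounds follow from Markov's inequality, and $X$ is Poisson with intensity $\{\alpha g+o(1)\}L$.

For (R3), each set in question lies in one of finitely many sets

$$\{\sigma_i:\chi(\sigma_i)v_i\in[n^{-(k+3)\eta},n^{-k\eta}]\cup[n^{-\eta},\infty)\},\qquad0\le k\le g/\eta+1.$$

Each of these is Poisson with intensity at most $5\alpha\eta L$. It is therefore a subset of a homogeneous process with that intensity, and property (i) passes to subsets.

The next lemma treats jumps of similar size together. This resembles successive decoding with geometrically decreasing powers (Joseph & Barron, 2014).

**Lemma A2.** *Let $(\mu,X)$ be regular and let $(\mu',X')$ satisfy (R1) and (R2). Suppose that $|s|\lesssim n^{-2\eta}$, that either $s=0$ or some $w_i\gtrsim1$, and that*

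$$|\mu[e^{s\Delta}\phi]-\mu'[\phi]|\lesssim\delta\|\phi\|\qquad(\phi\in\mathcal P(\Omega)). \tag{A·6}$$

*Then $|s|\lesssim\delta$, and $|\mu[\psi]-\mu'[\psi]|\lesssim\delta$ whenever $\sup|\psi|+\operatorname{Lip}\psi\lesssim1$.*

*Proof.* Put

$$d_i=\operatorname{dist}(x_i,X'),\qquad Q=\sum_iw_id_i^2,\qquad R=\max(\delta,|s|,\max_iw_id_i).$$

Call $x_i$ *heavy* if $w_i\ge n^{-\eta}$. All test polynomials below have norm $\lesssim1$. Such a polynomial is $\tilde O(d_i^2)$ at $x_i$ if it is flat on $X'$. If $\phi$ vanishes on $X'$, then (A·6) gives

$$\sum_iw_i\{\phi(x_i)+s\Delta\phi(x_i)\}=\tilde O(\delta+|s|n^{-2\eta}). \tag{A·7}$$

*Step* 1: $|s|\lesssim\delta+Q$. This is immediate unless $s\ne0$ and $Q\le n^{-\eta}$. In that case let $w_1\gtrsim1$, so that $d_1\lesssim n^{-\eta/2}$, and let $x'\in X'$ be nearest to $x_1$.

Choose $f\in\mathcal P(\Omega_1)$ equal to one at $x'$ and flat on the rest of $X'$. Choose $p\in\mathcal P(\Omega_2)$ equal to one at $x_1$ and flat at the other heavy points. Put $\phi=q_{x'}fp$, with $q_{x'}$ from (A·3) rescaled to $T_b$.

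Then $\phi$ is flat on $X'$, and $\Delta\phi(x_1)=\Delta q_{x'}(x')+\tilde O(d_1)\gtrsim1$. At the other heavy points, $\Delta\phi=q_{x'}f\,\Delta p=\tilde O(d_i^2)$. The remaining points have total mass $\tilde O(n^{-\eta})$. Hence $\sum w_i\Delta\phi(x_i)\gtrsim1$ and $\sum w_i\phi(x_i)=\tilde O(Q)$, and (A·7) proves the claim.

*Step* 2: $R\lesssim\delta+Q$. If $d_i$ is at least half the separation bound for $X$, then $w_id_i\lesssim Q$. Otherwise let $x'\in X'$ be nearest to $x_i$. Choose $\phi$ flat on $X'\setminus\{x'\}$, with $\phi(x')=0$ and with $\nabla\phi(x')$ a unit vector pointing towards $x_i$.

Then $\phi(x_i)=d_i+\tilde O(d_i^2)$. For $k\ne i$ we have $\phi(x_k)=\tilde O(d_k^2)$, since either $\phi$ is flat at a nearest point of $X'$ or $d_k\gtrsim1$. By (A·7), $w_id_i\lesssim\delta+Q+|s|$. Now use Step 1.

*Step* 3: $Q\lesssim\delta+(R+Q)n^{-\eta}$. If $w_i>Rn^\eta$, then $w_id_i^2\le R^2/w_i\le Rn^{-\eta}$. If $w_i<Rn^{-\eta}$, then $w_id_i^2\lesssim Rn^{-\eta}$. Call the remaining points *intermediate*. Those with $d_i<1/n$ contribute $\tilde O(\delta)$ to $Q$.

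For any other intermediate point $x_i$, use (R2) to choose $f\in\mathcal P(\Omega_1)$ flat on $X'$ with $f(x_i)=d_i^2$. Use (R3) to choose $p\in\mathcal P(\Omega_2)$ equal to one at $x_i$ and flat at all other intermediate or heavy points. For $\phi=fp$,

$$\sum_kw_k\phi(x_k)=w_id_i^2+\tilde O(Rn^{-\eta}).$$

As in Step 1, the heavy points other than $x_i$ contribute $\tilde O(Q)$ to $\sum w_k\Delta\phi(x_k)$. Since $w_i\le Rn^\eta$,

$$\Big|s\sum_kw_k\Delta\phi(x_k)\Big|\lesssim|s|(w_i+Q+n^{-\eta})\lesssim(R+Q)n^{-\eta}.$$

Apply (A·7) and sum over $i$ to obtain the claim.

Steps 2 and 3 together give $R+Q\lesssim\delta$. Finally, given $\psi$, choose $\phi\in\mathcal P(\Omega_1)$ equal to $\psi$ on $X'$. Then $|\psi(x_i)-\phi(x_i)|\lesssim d_i$, so

$$|\mu[\psi]-\mu'[\psi]|\lesssim|\mu[\phi]-\mu'[\phi]|+\delta+\sum_iw_id_i\lesssim\delta.\qquad\square$$

*Proof of Theorem* 2(i). For $\phi\in\mathcal P(\Omega)$ of norm one, the function $\chi\phi$ has bounded spectrum. We can therefore define

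$$u(x)=e^{-t\Delta}(\chi\phi)(x)=E\,(\chi\phi)\{x+i(2t)^{1/2}Z\},$$

where $Z$ is standard bivariate normal. Then $\Gamma[\chi\phi]=\int u\Lambda\,dx$.

In (T), $|u|\lesssim e^{t\Omega^2}$. In (P), the inequality $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$ gives

$$|u(x)|\lesssim e^{t(\Omega+\omega)^2}\prod_j\min\{1,b/(4|x_j|)\}^{2\lceil10L\rceil}.$$

In both cases the exponential factor is $n^{1/2-g+o(1)}$. Since $E\Lambda(x)=\alpha/\beta$ and $\mathcal C\subset\mathcal X$ for large $n$,

$$E\big|n^{-1}N[u]-\Gamma[\chi\phi]\big|\le\Big(\frac{\alpha}{n\beta}\int u^2\Big)^{1/2}+\frac\alpha\beta\int_{\mathcal X^c}|u|\lesssim\delta.$$

By (A·4), the same bound holds with $\Gamma[\chi\phi]$ replaced by $\mu[\phi]$, where $\mu$ is $\chi\Gamma$ restricted to $\mathcal C$. By Markov's inequality, with high probability the error is $\tilde O(\delta)$ for all members of an orthonormal basis.

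Let $\Gamma'$ be a posterior draw. Then $(\Gamma',N)$ has the same law as $(\Gamma,N)$. With high probability, therefore, $\mu$ and the corresponding $\mu'$ are both regular and satisfy (A·6) with $s=0$. Apply Lemma A2 to the functions $\psi/\chi$, with $\psi$ as in the definition of $d$. This gives $d(\Gamma,\Gamma')\lesssim n^{-g}$, and $g<\gamma$ was arbitrary. □

For the lower bounds we hide the small jumps by moving the large ones.

**Lemma A3.** *Let $g>\gamma$. In (P), let $s=0$ and $\nu=\Gamma^<$. In (T), let $s$ be nonrandom with $|s|\le n^{-g}$, and let $0\le\nu\le\Gamma^<$ be determined by $\Gamma^<$ and the number of jumps of $\Gamma^>$. Let $N(\nu,s)$ be conditionally Poisson on $\mathcal S$ with intensity $ne^{(t+s)\Delta}(\Gamma^>+\nu)$. Then the laws of $\{\Gamma^<,N(\nu,s)\}$ and $\{\Gamma^<,N(0,0)\}$ differ by $o(1)$ in total variation.*

*Proof.* Choose $\gamma<g_0<\min(g,\frac12)$, and now put $\Omega=\Omega(g_0)$ and $\tau=(g-g_0)/3$. Call the jumps in $\mathcal C$ of mass at least $n^{-g_0}$ *movable*. Label them randomly, and let $y\in\mathbb R^{3K}$ list their log-masses and locations.

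Partition these coordinates by a grid of mesh $h\asymp n^{-\tau}$ fitted to the boundaries of their ranges. Condition on all the other jumps, on $K$, and on the grid cube containing $y$. This fixes $\nu$.

With high probability $K\lesssim1$, $\Gamma(\mathcal C)\lesssim1$ and $\nu(B)\lesssim n^{-g}$. By (3·1), the movable locations also have property (iii) in $\mathcal P(\Omega)$ with high probability. These bounds then persist throughout the cube. The conditional density of $y$ is proportional to $\exp(-\beta\sum v_i)$, so it is constant on the cube up to a factor $1+o(1)$.

*Construction of the map.* Let $F(y)=\sum v_i\chi(\sigma_i)^{-1}e_{\sigma_i}\in\mathcal P(\Omega)$, where the sum is over the movable jumps. Let $F_0$ and $F_\nu$ be the corresponding vectors for the rest of $\Gamma^>$ in $\mathcal C$ and for $\nu$. We seek $\tilde y$ such that

$$e^{s\Delta}\{F(\tilde y)+F_0+F_\nu\}=F(y)+F_0. \tag{A·8}$$

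In either design this prescribes a change in $F$ of norm $\tilde O(n^{-g})$.

Let $W$ be the diagonal matrix that assigns to each coordinate of jump $i$ the value of $v_i/\chi(\sigma_i)$ at the centre of the cube. Its diagonal entries are at least $n^{-g_0}$. Throughout the cube, the derivative of $F$ is

$$F'(y)=\{A+\tilde O(h)\}W,$$

where $A$ has columns $e_{\sigma_i}$ and $\partial_je_{\sigma_i}-(\partial_j\log\chi)e_{\sigma_i}$, evaluated at the centre.

By property (iii), $A$ is onto and has a right inverse of norm $\lesssim1$. Choose a square submatrix $A_1$ with the largest absolute determinant. By Cramer's rule, every column of $A$ is a combination of those of $A_1$ with coefficients of modulus at most one. Hence $\|A_1^{-1}\|\lesssim1$.

Hold the unselected coordinates fixed. In the selected coordinates of $Wy$, the map $A_1^{-1}F$ has derivative $I+\tilde O(h)$ on a convex set, so it is injective. If $y$ is at least $n^{-2\tau}$ from the boundary of the cube, the contraction mapping theorem gives a solution of (A·8) in the cube with

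$$|W(\tilde y-y)|\lesssim n^{-g},\qquad|\tilde y-y|\lesssim n^{-3\tau}. \tag{A·9}$$

The excluded $y$ have conditional probability $\tilde O(n^{-\tau})$, and for them we put $\tilde y=y$.

On the remaining set, $y\mapsto\tilde y$ is injective, because $\tilde y$ determines $F(y)$ and the unselected coordinates. Differentiating (A·8) shows that its Jacobian determinant is $1+o(1)$, since the dimension is $\lesssim1$. The density of $y$ is nearly constant. So the conditional laws of $y$ and $\tilde y$ differ by $o(1)$ in total variation.

*Comparison of intensities.* Let $\tilde\Gamma^>$ be the modified field, and put

$$\zeta=\tilde\Gamma^>+\nu-\Gamma^>,\qquad\Lambda_1=e^{(t+s)\Delta}(\tilde\Gamma^>+\nu),\qquad\Lambda_0=e^{t\Delta}\Gamma^>.$$

By (A·9) and the mean value theorem,

$$|\zeta[\psi/\chi]|\lesssim n^{-g}\|\psi\|_{C^1(\mathcal C)}. \tag{A·10}$$

In particular, $|\hat\zeta(\xi)|\lesssim n^{-g}(1+|\xi|)$.

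In (T), the Fourier coefficients of $\Lambda_1-\Lambda_0$ vanish for $|\xi|\le\Omega$, by (A·8). The others are $\tilde O\{n^{-g}|\xi|^2e^{-(t-|s|)|\xi|^2}\}$.

In (P), (A·8) says that $\zeta/\chi$ annihilates $\mathcal P(\Omega)$. For $|\xi|\le\Omega-\omega$, Poisson summation shows that the periodisation of $\chi(x)e^{i\xi\cdot x}$ has real and imaginary parts in $\mathcal P(\Omega)$. Its central term contributes $\hat\zeta(\xi)$, and its other terms are bounded by (A·4) and (A·10). So $|\hat\zeta(\xi)|\lesssim n^{-10}$ for these $\xi$.

In both designs, Fourier inversion now gives

$$\sup|\Lambda_1-\Lambda_0|\lesssim n^{-10}+n^{-g}e^{-t\Omega^2}=n^{-10}+n^{-1/2-3\tau}. \tag{A·11}$$

The squared total variation distance between the two Poisson laws is at most $n\int(\Lambda_1^{1/2}-\Lambda_0^{1/2})^2$. In (T), $\Lambda_0\gtrsim1$ with high probability, so this tends to zero by (A·11).

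In (P), cover the disc of radius $L$ by a grid of squares of side $L^{1/4}$. With high probability each contains a jump of mass at least one. Thus $\Lambda_0\gtrsim1$ on that disc, and (A·11) applies there in the same way. Outside the disc, bound the integrand by $|\Lambda_1-\Lambda_0|$. Its integral is $\tilde O(e^{-cL^2})$, because $\zeta$ is supported in $\mathcal C$ and has total variation $\lesssim1$.

Combining the two comparisons and averaging over the conditioning proves the lemma. □

*Proof of Theorem* 2(ii). The process $N(0,0)$ is independent of $\Gamma^<$, so Lemma A3 gives the first assertion.

For the second, choose $\gamma<g'<g$ and define $\Gamma^<$ using $g'$. Let $B'$ be the disc concentric with $B$ of half its radius, or the whole torus in (T). The largest jump of $\Gamma^<$ in $B'$ has a uniformly distributed location $\sigma$, which is asymptotically independent of $N$. With high probability its mass exceeds $w=n^{-g'}/L$. Put

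$$r=n^{-(g-g')/2},\qquad\psi_z(x)=(r-|x-z|)_+,\qquad\mathcal E=\{z\in B':\hat\Gamma[\psi_z]\ge rw/2\}.$$

The set $\mathcal E$ is determined by the estimator.

With high probability, $B$ contains at most $L^2$ jumps of mass at least $n^{-g}$, and its other jumps have total mass at most $Ln^{-g}=o(w)$. Suppose also that $d(\hat\Gamma,\Gamma)\le n^{-g}$, which is $o(rw)$. Then $\sigma\in\mathcal E$. Moreover every point of $\mathcal E$ is within $r$ of one of those $L^2$ jumps, so $\mathcal E$ has area at most $\pi L^2r^2=o(1)$. By asymptotic independence, the probability that $\mathcal E$ is this small and contains $\sigma$ tends to zero. □

*Proof of Theorem* 3. Put $\eta=g/3$, and let $\mathcal Q=[-R,R]^2$ with $2R^2=\eta\rho^2L$. Let $(v_i,\sigma_i)$, $i\le K$, be the jumps in $\mathcal Q$ of mass at least $n^{-\eta}$. With high probability $K\asymp L^2$. Put $r=\lceil6L/\log L\rceil$.

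Remez's inequality (Borwein & Erdélyi, 1995, § 5.1) states that $\sup_I|p|\le(4|I|/|E|)^r\sup_E|p|$ for a polynomial of degree at most $r$ and a measurable subset $E$ of an interval $I$. Apply it in each coordinate in turn. For a bivariate $p$ of degree at most $r$, it shows that $|p|\ge81^{-r}\sup_{\mathcal Q}|p|$ on at least a quarter of $\mathcal Q$.

The sets $\{p^2\ge c\}$ form a class of Vapnik–Chervonenkis dimension $O(r^2)=o(K)$. Their empirical frequencies among the $\sigma_i$ therefore approach their probabilities uniformly (Vapnik & Chervonenkis, 1971). Hence, with high probability, all such $p$ satisfy

$$\sup_{\mathcal Q}|p|\le81^r\max_i|p(\sigma_i)|\lesssim\max_i|p(\sigma_i)|.$$

Also $B\subset\mathcal Q$ for large $n$, and $\Gamma^<(B)\lesssim n^{-g}$ with high probability. By duality there are numbers $c_i$ with $\sum|c_i|\lesssim n^{-g}$ such that

$$\sum_ic_ip(\sigma_i)=\int p(\sigma)e^{-|\sigma|^2/\rho^2}\,\Gamma^<(d\sigma)\qquad(\deg p\le r). \tag{A·12}$$

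Taking the solution of least Euclidean norm makes them measurable functions of $\Gamma^<$ and the locations.

Replace $v_i$ by $\tilde v_i=v_i-c_ie^{|\sigma_i|^2/\rho^2}$. The changes total $\tilde O(n^{-2\eta})$, so the masses remain positive. Given everything else, the $v_i$ are independent, with a decreasing density on $[n^{-\eta},\infty)$ that is bounded by $Cn^\eta$. The replacement therefore changes their joint law by $\tilde O(n^{-\eta})$ in total variation.

For $x\in\mathcal X$ and $\sigma\in\mathcal Q$, the function $e^{2x\cdot\sigma/\rho^2}$ differs from its Taylor polynomial of degree $r$ by at most $e^{CR}(CR/r)^r=n^{-3+o(1)}$. By (A·12), the kernel mixtures of $\tilde\Gamma^>+\Gamma^<$ and of $\Gamma^>$ differ by $\tilde O(n^{-3})$ on $\mathcal X$. The corresponding Poisson laws differ by $\tilde O(n^{-2})$.

This proves asymptotic independence for every $g>0$. The assertion about estimators follows as in the preceding proof, with any $0<g'<g$. □

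*Proof of Theorem* 4. *Part* (i). We first establish consistency by the argument of Doob (1949). The Fourier coefficients of $\Gamma$ are bounded, and they do not tend to zero because $\Gamma$ has atoms. Hence

$$t=-\limsup_{|\xi|\to\infty}|\xi|^{-2}\log|\hat\Lambda(\xi)|.$$

So $\Lambda$ determines $t$, then $\Gamma$, and then $\alpha b^2=\lim_{u\downarrow0}\#\{v_i>u\}/\log(1/u)$.

Any measurable real function of $\Lambda$ is a limit in probability of continuous functions of finitely many Fourier coefficients, and these coefficients are consistently estimable. A posterior draw $(\theta',\Gamma')$ therefore satisfies $(\alpha',t')-(\alpha,t)\to0$ in probability.

Each value of $(\alpha,t)$ has a bounded open neighbourhood $U$ with a single choice of $g,\eta,\Omega_1,\Omega_2,\Omega$ such that, throughout $U$, (A·5) holds, $t\Omega^2\le(\frac12-g)L$ and $g>\gamma-\varepsilon/2$. Finitely many such sets carry all but an arbitrarily small part of the prior. By consistency it suffices to work on the event that $(\alpha,t)$ and $(\alpha',t')$ both lie in one $U$.

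On this event, apart from a set of vanishing probability, both fields are regular and have a jump of mass $\gtrsim1$. The Fourier coefficients of both intensities with $|\xi|\le\Omega$ are also within $\tilde O(n^{-1/2})$ of those of $N/n$. These statements hold for each fixed $\theta$ with implied factors $\exp(L^{1/2})$, so dominated convergence applies.

Interchange the two fields if necessary, so that $s=t-t'\ge0$. Multiplying the coefficients by $e^{t'|\xi|^2}$ gives (A·6) for $\mu=\Gamma$ and $\mu'=\Gamma'$. It remains to check that $s\lesssim n^{-2\eta}$.

Let $X_0$ be the locations of the jumps of $\Gamma'$ above $n^{-g/4}$. By (A·5), with high probability $X_0$ has property (ii) in $\mathcal P(\Omega_1/2)$. Let $q(z)$ be the squared norm of the projection of $e_z$ on $V(X_0)$ in that space. Then $q\in\mathcal P(\Omega_1)$, $0\le q\lesssim1$ and $q=0$ on $X_0$. Furthermore $q(z)\gtrsim\operatorname{dist}(z,X_0)^4$ whenever this distance is at least $1/n$.

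Suppose $s\ge1/n$. The heat kernel at time $s$ is at most $C/s$. It thus puts at least half its mass farther than $c(s/|X_0|)^{1/2}$ from $X_0$, and so $e^{s\Delta}q\gtrsim s^2$ everywhere. By (A·6),

$$s^2\lesssim\Gamma[e^{s\Delta}q]\lesssim\Gamma'[q]+\delta\lesssim n^{-g/4}.$$

In all cases $s\lesssim n^{-g/8}\le n^{-2\eta}$. Lemma A2 now gives $|\rho-\rho'|+d(\Gamma,\Gamma')\lesssim n^{-g}$.

*Part* (ii). The assertion about $\Gamma$ follows from Theorem 2(ii) by dominated convergence.

For $\rho$, condition on $(\alpha,\beta)$. Let $p(t)$ be the conditional prior density, let $P_t$ be the law of the data, and put $\hat t=\hat\rho^2/4$. By a countable covering, it suffices to consider a compact interval $I$ on which $\gamma<g<\gamma+\varepsilon/2$ for a fixed $g$.

Fix an integer $k$, and put $h=n^{-g}/k$ and $f_n(t)=P_t(|\hat t-t|<h/2)$. By Lemma A3, $P_{t+jh}$ and $P_t$ differ by $o(1)$ for each $t\in I$ and $1\le j\le k$. The events $\{|\hat t-t-jh|<h/2\}$ are disjoint, so

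$$\sum_{j=1}^kf_n(t+jh)\le1+o(1).$$

Integrate against $p1_I$ and use the continuity of translation in $L^1$. This gives $\limsup\int_If_np\le1/k$. Since $k$ is arbitrary and $n^{-\gamma-\varepsilon}=o(h)$ uniformly on $I$, the result follows. □

*Proof of Theorem* 5. Put $a=\alpha b^2$. The number of jumps above $n^{-g}$, divided by $L$, tends to $ag$ in probability.

If $c>a\gamma$, choose $\gamma<g<c/a$. With high probability $\Gamma_M=\Gamma^>+\nu$, where $\nu$ consists of the appropriate number of largest jumps of $\Gamma^<$. By Lemma A3, both laws of the data are within $o(1)$ of the law of $N(0,0)$.

If $c<a\gamma$, choose $c/a<g'<g<\gamma$, and suppose that the distance does not tend to one. Along a subsequence we can then couple $\Gamma$ and a truncated field $\Gamma'_M$ so that their data coincide with probability bounded away from zero.

With high probability $\Gamma'_M$ satisfies (R1) and (R2), with $X'$ taken from the untruncated field. The variance bound in the proof of Theorem 2(i) also holds for it. So, apart from an event of vanishing probability, Lemma A2 gives $d(\Gamma,\Gamma'_M)\lesssim n^{-g}$ whenever the data coincide.

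But with high probability $\Gamma$ has more than $M$ jumps above $n^{-g'}$, at mutual distances $\gtrsim1$. One of them is at distance $\gtrsim1$ from the support of $\Gamma'_M$. Hence $d(\Gamma,\Gamma'_M)\gtrsim n^{-g'}$, which is a contradiction. □
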